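# Optimal Auctions against Locally Optimal Neural Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilevel methods for non-truthful auction design represent bidders by neural networks and optimize revenue at a local Nash equilibrium in the networks' weights. We ask what the optimal value of this problem is, and whether it is the revenue of an optimal auction. For ReLU and SeLU bidders we determine it exactly, for any number of bidders and items: it is Myerson's formula with affine virtual values, whatever the width and depth. Among positive analytic priors, it equals the optimal Bayesian revenue only for a single item with uniform values. With two or more items, no analytic parameterization that can express an invertible strategy removes the excess. The effect also occurs in softmax pay-your-bid auctions, where an arbitrarily small change to the uniform prior lets the auctioneer steer bidders along a stable equilibrium branch to almost full surplus extraction.

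## 1 Introduction

Automated mechanism design searches for high-revenue auctions by training neural networks [8, 16]. Ho, Niu, Vitercik and Wang [9] extend this approach to non-truthful auctions. Their bidders are also neural networks, and their auctioneer differentiates revenue through the bidders' equilibrium. Since the bidders' problems are not concave, the method follows a branch of *local* Nash equilibria in weight space.

This choice changes the design problem. At a local equilibrium, a bidder resists only the deviations produced by small changes of her weights. The auctioneer may profit from the others, so the optimal Bayesian revenue need not bound the objective. The experiments in [9] show no sign of this, as the learned revenues fall slightly below the truthful benchmarks. Universal approximation also suggests that any excess should vanish for large networks.

We ask: *how much revenue can be extracted from bidders who are locally optimal in their weights?* We require that no type loses money, since otherwise a constant fee makes the answer infinite.

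**Main contributions.** **First**, we give an exact formula for ReLU and SeLU bidders that does not depend on network size (Theorem 4.2). With uniform values, the auctioneer comes within $1/(N+1)$ of the full surplus of $N$ bidders, however many items are sold. In the two-item experiment of [9], the value is $28/27$, against a truthful benchmark of $0.878$. **Second**, we characterize when this value equals the optimal Bayesian revenue (Theorem 5.1). Both single-item experiments in [9] lie in this exceptional class. For one item and regular priors, one additional parameter removes the excess. For two items, no finite number of analytic parameters does (Theorem 5.2). **Lastly**, we show large excesses within the pay-your-bid class of [9], at locally strongly monotone equilibria (Theorems 6.1 and 6.2).

## 2 Related Works

**Neural Bidders and Local Incentives.** Bichler et al. [1] compute equilibria of a fixed auction by training bidding networks. In [9] the auction is optimized as well, which gives rise to our question. Carroll [5] shows that local incentive constraints imply global ones on convex type spaces. His constraints hold separately for every type, whereas a network imposes finitely many averages of them.

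**Selling to Learning Buyers.** Braverman et al. [3] extract almost the full surplus from mean-based learners by changing the auction over time. Kumar, Schneider and Sivan [13] show that gradient ascent in suitable coordinates holds a single-item seller to Myerson's revenue, and that the choice of coordinates matters. In contrast, we study rest points of a fixed mechanism in the coordinates of a neural network, and find the seller's exact value for any number of items.

**Duality.** Deriving virtual values from a flow on the type space is standard [14, 4, 6], and our identity (1) is a form of the vector-field duality of Kolesnikov et al. [12]. Jiang, Parkes and Wang [11] optimize over parameterized dual solutions to obtain upper bounds on revenue. We show that the bidders' architecture selects a family of flows, and that the resulting bound is attainable even with second-order conditions imposed.

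**Moral Hazard.** A bidder who chooses weights resembles an agent taking a hidden action. Theorem 6.2 is related to Mirrlees's observation that unbounded likelihood ratios make incentives almost free [15]. Altering a mechanism to stabilize its equilibrium appears in [7]. Standard auctions need not be monotone games [2].

## 3 Auction Design with Local Nash Equilibria

There are $N$ additive bidders and $J$ items. Bidder $i$ has a type $t_i$ with density $f_i$ on $T_i=\prod_j[0,\omega_{ij}]$, independent of the other bidders. A mechanism consists of locally Lipschitz functions of the bids $a\in\mathbb R_+^{NJ}$: probabilities $\rho_{ij}\ge0$ with $\sum_i\rho_{ij}\le1$, and payments $P_i\in\mathbb R$. Bidder $i$ bids $a_i=\beta_{y_i}(t_i)$, where $y_i\in\mathbb R^{n_i}$, and has ex-ante utility
$$G_i(y)=\mathbb E[\langle t_i,\rho_i(a)\rangle-P_i(a)].$$

**Definition 3.1 (Local Nash equilibrium).** A profile $y$ is a *local Nash equilibrium* (LNE) if each $y_i$ locally maximizes $G_i(\cdot,y_{\neg i})$. It is *individually rational* (IR) if every type has nonnegative interim utility. It is *stable* if the gradient operator $(-\nabla_{y_i}G_i)_i$ vanishes at $y$ and its Jacobian has positive definite symmetric part.

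In a smooth game, a stable profile is an LNE around which the game is strongly monotone. This is the property used for warm starts in [9].

**Definition 3.2 (Optimal values).** $\mathrm{LOC}$ is the supremum of expected revenue over mechanisms and their IR local Nash equilibria. $\mathrm{OPT}$ is the supremum over Bayesian incentive compatible (BIC), interim IR direct mechanisms.

**Reports and flows.** Fix a mechanism and a profile. Let $\pi_i(z)$ and $p_i(z)$ be bidder $i$'s interim allocation and payment when she feeds the *report* $z$ to her strategy. Put $U_i(z)=\langle z,\pi_i(z)\rangle-p_i(z)$. Type $t$ then earns $U_i(z)+\langle t-z,\pi_i(z)\rangle$ from report $z$. For a $C^1$ vector field $\ell$ on $T_i$, define
$$D_i(\ell)=\mathbb E\langle\nabla U_i-\pi_i,\ell\rangle,\qquad \mu_{i,\ell}=\big(f_i+\operatorname{div}(f_i\ell)\big)\,dt-f_i\langle\ell,\nu\rangle\,dS,$$
where $\nu$ is the outer normal and $dS$ is surface measure on $\partial T_i$.

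For Lipschitz $U$, the divergence theorem gives $\int U\,d\mu_{i,\ell}=\mathbb E[U-\langle\nabla U,\ell\rangle]$. Hence $\mu_{i,\ell}$ has total mass one, and
$$\mathrm{Rev}+\sum_iD_i(\ell_i)=\sum_i\Big(\mathbb E\langle t_i-\ell_i,\pi_i\rangle-\int U_i\,d\mu_{i,\ell_i}\Big).\tag{1}$$
We call $\ell_i$ *admissible* if $\mu_{i,\ell_i}\ge0$. For virtual values $\phi_i:T_i\to\mathbb R^J$, the optimal virtual welfare is
$$W(\phi)=\mathbb E\sum_j\max\big\{0,\max_i\phi_{ij}(t_i)\big\}.$$

**Definitions and Assumptions.**

**Assumption 3.3 (Priors).** Each $f_i$ is positive and $C^2$ on $T_i$. This is in force everywhere except in Theorem 6.2.

**Assumption 3.4 (Networks).** Each strategy is a fully connected network with biases, at least $J$ units in every hidden layer, ReLU or SeLU hidden activations, and a ReLU output.

These networks include those of [9]. When all pre-activations are positive on $T_i$, nearby weights compute affine strategies (Lemma A.1). The weights are then redundant, and "stable" refers to the coefficients of the affine maps.

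**Definition 3.5 (Regular profile).** For a general parameterization, $\bar y$ is *regular* if for each $i$:

1. $(y_i,t)\mapsto\beta_{y_i}(t)$ is smooth near $\{\bar y_i\}\times T_i$;
2. $\beta_{\bar y_i}$ is *invertible*, meaning injective on $T_i$ with nonsingular derivative;
3. the functions $\partial\beta_{y_i}/\partial y_{ik}$ at $\bar y_i$ are linearly independent on $T_i$.

## 4 Optimal Revenue against ReLU and SeLU Bidders

Whatever her weights are, a bidder can apply an affine map to her type by changing her first layer. This gives an upper bound on revenue.

**Lemma 4.1.** Suppose each strategy is a trainable affine layer followed by a locally Lipschitz map. Then $\mathrm{LOC}\le W(t-\ell)$ for all admissible affine fields $\ell_1,\dots,\ell_N$.

*Proof.* Consider an IR local equilibrium. Reporting $t+s\ell_i(t)$ changes the first layer by $O(s)$ and yields utility
$$\mathbb E\big[U_i(t+s\ell_i)-s\langle\ell_i,\pi_i(t+s\ell_i)\rangle\big].$$
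By Rademacher's theorem and dominated convergence, its derivative at $s=0$ is $D_i(\ell_i)$. So $D_i(\ell_i)=0$. Now apply (1) with $U_i\ge0$ and $\mu_{i,\ell_i}\ge0$. ∎

The remaining layers give the bidder no further guarantee.

**Theorem 4.2 (Exact value).** Under Assumption 3.4, for all widths and depths,
$$\mathrm{LOC}=\min\{W(t-\ell):\ \ell_1,\dots,\ell_N\text{ affine and admissible}\}.$$
The value is approached by smooth mechanisms with stable equilibria. These mechanisms do not depend on the architecture.

*Proof sketch.* The auctioneer chooses an equilibrium in which all units are in their linear regime. The first- and second-order conditions are then convex constraints on the mechanism. Multipliers for the first-order conditions are affine fields. Multipliers for the second-order conditions vanish, because a small payment change near $\partial T_i$ supplies arbitrary curvature. The full proof is in Appendix B. ∎

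**Corollary 4.3 (Uniform values).** If all values are independent and uniform on $[0,1]$, then
$$\mathrm{LOC}=\frac{JN}{N+1}-\frac{1-(J+1)^{-N}}{N+1}.$$
The first term is the full surplus.

*Proof.* The minimization is convex and invariant under permutations of bidders and items, so it has a symmetric solution. Write $\partial\ell_j/\partial t_j=-c$. Admissibility gives $Jc\le1$, and $\ell_j\le0$ on $\{t_j=1\}$. Thus $\ell_j\le(1-t_j)/J$. The field $(\mathbf 1-t)/J$ is admissible, so it is optimal. The value is $\mathbb E[((J+1)M-1)^+]$, where $M$ is the maximum of $N$ uniform variables. Integrating gives the formula. ∎

## 5 Comparison with the Optimal Bayesian Auction

### 5.1 ReLU and SeLU networks

**Theorem 5.1.** Under Assumption 3.4, $\mathrm{LOC}\ge\mathrm{OPT}$. Equality holds if and only if $J=1$ and every $f_i$ is nondecreasing on $[0,\omega_i]$ and constant on $[\omega_i/2,\omega_i]$.

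*Proof sketch.* Equality forces $\mu_{i,\ell_i}$ to vanish wherever an optimal auction leaves positive utility. With two items, that region meets every facet of $T_i$, which no affine field allows. With one item, it forces $\ell_i=\omega_i-t$. See Appendix B. ∎

For analytic densities, equality therefore holds only for one item with uniform values. Table 1 evaluates our formula in the three settings of [9].

**Table 1: Expected revenue with two bidders.** The first two rows are from [9].

| | Symmetric, 1 item | Asymmetric, 1 item | 2 items |
|---|---|---|---|
| Learned auction | 0.404 | 0.435 | 0.842 |
| Truthful benchmark | 0.417 | 0.453 | 0.878 |
| $\mathrm{LOC}$ | $5/12\approx0.417$ | $34/75\approx0.453$ | $28/27\approx1.037$ |

### 5.2 Other parameterizations

For one item there is a simple repair. Let $F_i$ be the distribution function, and extend $\psi_i=(1-F_i)/f_i$ to a Lipschitz function on $\mathbb R$. Precede the network by the flow of $\psi_i$, with the flow time as a trainable parameter. The proof of Lemma 4.1 gives $D_i(\psi_i)=0$, and $\mu_{i,\psi_i}$ is the unit mass at zero. Hence $\mathrm{LOC}\le W(t-\psi)$, which is $\mathrm{OPT}$ when the priors are regular in Myerson's sense [14].

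With two items, no analytic repair exists, even one tailored to the prior.

**Theorem 5.2.** Let $J\ge2$. Suppose each $f_i$ and each map $(y_i,t)\mapsto\beta_{y_i}(t)$ is real-analytic for $t$ in a neighborhood of $T_i$. Suppose also that each bidder can express an invertible strategy. Then $\mathrm{LOC}>\mathrm{OPT}$.

The proof is in Appendix B. The theorem covers tanh, softplus and GELU networks of every size, so the excess does not require units stuck in a linear regime. Here the size of the excess may depend on the network.

## 6 Softmax Pay-Your-Bid Auctions

The mechanisms above use general payments, possibly including rebates. We now restrict to the form used in [9],
$$\rho_{ij}(a)=\frac{e^{h_{ij}(a_i)/\tau}}{\sum_ke^{h_{kj}(a_k)/\tau}+e^{l_j(a)/\tau}},\qquad P_i(a)=\langle a_i,\rho_i(a)\rangle,$$
with smooth scores $h$ and $l$. We call these *softmax auctions*.

By the implicit function theorem, a stable equilibrium survives $C^2$-small changes of the scores. The scores may therefore be replaced by tanh networks, which are $C^2$-dense on compact sets [10]. A softmax never withholds an item completely, so a positive bid from type zero loses money. For this reason we allow utilities down to $-\epsilon$, which raises the upper bounds $\mathrm{LOC}$ and $\mathrm{OPT}$ by only $N\epsilon$.

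### 6.1 Many items with uniform values

**Theorem 6.1.** Let $N\ge2$ and $J\ge6$, with independent uniform values on $[0,1]$ and networks as in Assumption 3.4. For every $\epsilon>0$, some softmax auction has a stable equilibrium with all interim utilities at least $-\epsilon$ and revenue at least
$$\frac{JN}{N+1}-\frac6{N+1}-\epsilon.$$
In contrast, for fixed $N$, $\ \mathrm{OPT}\le\frac{JN}{N+1}-\Omega\big(\sqrt{J/\log J}\big)$.

*Proof sketch.* Bidders shade their values by the fraction $6/(NJ)$, and the allocation is almost efficient. The auctioneer balances the first-order conditions using only the rare reports near the boundary, which she rewards with lotteries over all items. See Appendix C. ∎

By Corollary 4.3, the shortfall $6/(N+1)$ is optimal up to a constant factor.

### 6.2 Steering a local equilibrium branch

Call a positive continuous density *rough* if it has unbounded variation on every interval. An example is the uniform density plus an arbitrarily small multiple of a mean-zero Weierstrass function.

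**Theorem 6.2.** Let $J=1$ with rough densities. For any parameterization, let $y(\theta)$, $\theta\in[0,1]$, be a smooth path of regular profiles in which no strategy is truthful on an interval of types. For every softmax auction $\rho$ and every $\epsilon>0$, there is a smooth family of softmax auctions $\rho^\theta$ such that $\|\rho^\theta-\rho\|_\infty\le\epsilon$ and $y(\theta)$ is a stable equilibrium of $\rho^\theta$.

The proof is in Appendix C. To apply it, take a low-temperature first-price auction and a path of affine strategies ending at $(1-\epsilon)t+\epsilon^2$. As $\epsilon,\tau\to0$, the final revenue tends to the full surplus $\mathbb E\max_it_i$.

The final equilibrium survives uniformly small changes of the densities. So for two bidders, there are polynomial densities arbitrarily close to uniform that allow revenue arbitrarily close to $2/3$. At the uniform density itself, the limit is $5/12$.

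## 7 Conclusion

Optimizing over local equilibria of neural bidders has a different value from optimal auction design, and single-item uniform benchmarks cannot reveal the difference. Our results concern the objective: we do not claim that a particular training run finds these mechanisms, and the neighborhoods of stability may be small. They do imply that revenue at a local equilibrium should be checked against deviations that the trained network cannot make locally.

# Appendix

## A Auxiliary Lemmas

We drop the bidder index when only one bidder is involved. We repeatedly use that an affine field tangent to $\partial T$ is zero: its $j$th coordinate vanishes on two parallel facets.

**Lemma A.1 (Affine regime).** Under Assumption 3.4, an LNE among affine strategies that are positive on the $T_i$ is also realized as an LNE in the network weights.

*Proof.* Pass a positive multiple of $t+\mathbf 1$ through $J$ units of each hidden layer. Give the other units zero weights and bias one, and let the last layer produce the desired map. All pre-activations are positive on the compact set $T$, and remain so for nearby weights. Those weights compute affine maps whose coefficients vary continuously. ∎

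Now fix a regular profile $\bar y$. Extend $\beta_{\bar y_i}^{-1}$ smoothly from a neighborhood of $\beta_{\bar y_i}(T_i)$, and use it to specify mechanisms as functions of reports. Nearby parameters send type $t$ to the report $Z(y_i,t)=\beta_{\bar y_i}^{-1}(\beta_{y_i}(t))$.

For a parameter direction $c$, put $\ell_c=\partial_cZ$ and $q_c=\partial_c^2Z$ at $\bar y_i$. By regularity, $\ell_c\not\equiv0$ when $c\ne0$. For a smooth mechanism, differentiating $U(z)+\langle t-z,\pi(z)\rangle$ gives
$$\partial_cG=D(\ell_c),\qquad\partial_c^2G=D(q_c)+H(\ell_c),\qquad H(m):=\mathbb E\big[m^\top(\nabla^2U-2\nabla\pi)m\big].\tag{2}$$
In the affine family, $q_c=0$ and $\ell_c$ ranges over all affine fields.

**Lemma A.2 (Boundary layer).** Fix $\chi\in C_c^\infty(\mathbb R)$ with $\chi'(0)=-1$, and let
$$\xi_n(z)=\frac1n\sum_j\big[\chi(n(z_j-\omega_j))+\chi(-nz_j)\big].$$
Then $\xi_n\to0$ uniformly and in $W^{1,1}(T)$. If a smooth pair $(U,\pi)$ is replaced by $(\xi_nU,\xi_n\pi)$, then for continuous fields $\ell$ and $m$,
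$$D(\ell)\to0,\qquad H(m)\to-B(m),\qquad\text{where } B(m):=\int_{\partial T}Uf\langle m,\nu\rangle^2\,dS.$$

*Proof.* The gradients $\nabla\xi_n$ are uniformly bounded and supported within $O(1/n)$ of the boundary. So every term vanishes in the limit except $\sum_j\int(\partial_{jj}\xi_n)Um_j^2f$. On $[0,\omega_j]$, the function $\partial_{jj}\xi_n$ converges weakly to a mass $\int_{-\infty}^0\chi''=-1$ at each endpoint. ∎

Let $\mathcal K$ be the convex set of tuples $\kappa=(\rho,U_1,\dots,U_N)$, where $\rho$ is a smooth feasible allocation rule and each $U_i$ is smooth and positive on $T_i$. The payments $P_i(z)=\langle z_i,\rho_i(z)\rangle-U_i(z_i)$ realize any such tuple.

Revenue, the gradients $\Gamma_i=\nabla_{y_i}G_i(\bar y)$ and the Hessians $Q_i=\nabla^2_{y_i}G_i(\bar y)$ are linear in $\kappa$. Define
$$v=\sup\{\mathrm{Rev}(\kappa):\ \kappa\in\mathcal K,\ \Gamma_i=0,\ Q_i\prec0\text{ for all }i\}.$$
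Every feasible $\kappa$ makes $\bar y$ an IR local equilibrium.

**Lemma A.3 (Dual certificate).** Suppose $v<\infty$. Then there are directions $c_i$ and finitely many directions $c_{ik}$ such that each $m_{ik}=\ell_{c_{ik}}$ is tangent to $\partial T_i$, and the following holds. With
$$S_i=f_i\sum_km_{ik}m_{ik}^\top,\qquad d_i=\frac{\operatorname{div}S_i}{f_i},\qquad\lambda_i=\ell_{c_i}-\sum_kq_{c_{ik}}+d_i,$$
each $\lambda_i$ is admissible and $W(t-\lambda-d)\le v$.

*Proof.* For small $\gamma>0$, choose $\kappa^0\in\mathcal K$ with $U_i=1+\gamma\|z_i+\mathbf 1\|^2$ and $\rho_i=\nabla U_i$ near the type space. It has $D_i=0$ and $H_i(m)=-2\gamma\mathbb E\|m\|^2$, so it is feasible.

The finite-dimensional convex set
$$\{(r,\Gamma(\kappa),X):\ \kappa\in\mathcal K,\ r<\mathrm{Rev}(\kappa),\ X_i\succ Q_i(\kappa)\}$$
omits $(v,0,0)$. Separation gives $\alpha\ge0$, vectors $c_i$ and matrices $C_i\succeq0$, not all zero, such that
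$$L(\kappa):=\alpha\,\mathrm{Rev}+\sum_i\big(\langle c_i,\Gamma_i\rangle-\langle C_i,Q_i\rangle\big)\le\alpha v\quad\text{on }\mathcal K.$$

Suppose $\alpha=0$. Evaluating at $\kappa^0$ gives $C_i=0$. Replacing $\rho_i$ in $\kappa^0$ by $\rho_i-\eta\ell_{c_i}$ near the type space, for small $\eta>0$, then gives $\eta\sum_i\mathbb E\|\ell_{c_i}\|^2\le0$. So all multipliers vanish, a contradiction. We may thus take $\alpha=1$ and write $C_i=\sum_kc_{ik}c_{ik}^\top$.

Test the inequality with $\rho=0$ and $U_i=1+M\xi_n$. By (2) and Lemma A.2,
$$L\to-N+M\sum_{i,k}\int_{\partial T_i}f_i\langle m_{ik},\nu\rangle^2\,dS.$$
Since $M$ is arbitrary, every $m_{ik}$ is tangent to the boundary. Hence $S_i\nu=0$, and integration by parts gives
$$\sum_kH_i(m_{ik})=-\mathbb E\langle d_i,\nabla U_i-2\pi_i\rangle=-D_i(d_i)+\mathbb E\langle d_i,\pi_i\rangle.$$
Combining this with (1) and (2),
$$L(\kappa)=\sum_i\Big(\mathbb E\langle t_i-\lambda_i-d_i,\pi_i\rangle-\int U_i\,d\mu_{i,\lambda_i}\Big)\le v.$$
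The functions $\rho$ and $U_i$ can be chosen independently. Scaling up an arbitrary positive $U_i$ shows that $\mu_{i,\lambda_i}\ge0$. Scaling all $U_i$ to zero, and letting $\rho$ approach the virtual welfare maximizer, gives $W(t-\lambda-d)\le v$. ∎

**Lemma A.4 (Complementary slackness).** Let each $\lambda_i$ be admissible. Let $d_i$ be built from tangent fields as in Lemma A.3, possibly $d_i=0$, and put $\phi=t-\lambda-d$. Then $\mathrm{OPT}\le W(\phi)$. If equality holds, $\mu_{i,\lambda_i}$ vanishes on the relatively open set
$$O_i=\{t\in T_i:\phi_{ij}(t)>0\text{ for some }j\}.$$
This set contains every upper facet $\{t_j=\omega_{ij}\}$.

*Proof.* In a BIC mechanism, $U_i$ is convex and $\nabla U_i=\pi_i\in[0,1]^J$ almost everywhere. Take a revenue-maximizing sequence with $U_i(0)=0$. The Arzelà–Ascoli theorem and weak-* compactness give a limit $(\rho,U)$ with these properties and revenue $\mathrm{OPT}$. In particular, $D_i=0$.

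We have $\mathbb E\langle d_i,\pi_i\rangle=\int\langle\operatorname{div}S_i,\nabla U_i\rangle\le0$. For smooth convex $U_i$, this holds because the integral equals $-\int\operatorname{tr}(S_i\nabla^2U_i)$. The general case follows by mollifying a convex Lipschitz extension. By (1),
$$\mathrm{OPT}\le\sum_i\Big(\mathbb E\langle\phi_i,\pi_i\rangle-\int U_i\,d\mu_{i,\lambda_i}\Big)\le W(\phi).$$
If equality holds, then $\int U_i\,d\mu_{i,\lambda_i}=0$ and $\rho$ maximizes virtual welfare almost everywhere.

For a tangent field $m$, the $j$th coordinate of $\operatorname{div}(fmm^\top)$ is $m_j\operatorname{div}(fm)+f\langle m,\nabla m_j\rangle$. It vanishes on the two facets normal to direction $j$, since $m_j=0$ there and the last derivative is tangential. Admissibility therefore gives $\phi_{ij}\le0$ on $\{t_j=0\}$ and $\phi_{ij}\ge\omega_{ij}$ on $\{t_j=\omega_{ij}\}$.

Now suppose $\phi_{ij}(t)>\eta>0$, so that $t_j>0$. With some probability $p>0$, every rival has virtual value below $\eta$ for item $j$. Thus $\partial_jU_i=\pi_{ij}\ge p$ almost everywhere near $t$. Since $U_i$ is nonnegative and Lipschitz, $U_i(t)>0$. So $U_i>0$ on $O_i$, and $\mu_{i,\lambda_i}(O_i)=0$. ∎

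A *gate* is a smooth function $\gamma_i$ of bidder $i$'s own bid, with values in $(0,1]$, that multiplies her allocation and payment. It does not affect the other bidders. Gates preserve the softmax class: multiply $e^{h_{ij}/\tau}$ by $\gamma_i$, and add $\sum_i(1-\gamma_i)e^{h_{ij}/\tau}$ to $e^{l_j/\tau}$.

For any bounded smooth function $\xi$ of bidder $i$'s report, let $G_i^\xi$ be her ex-ante utility with the integrand multiplied by $\xi$.

**Lemma A.5 (Stabilization).** Let the densities be continuous and the mechanism smooth. Let $\bar y$ be regular with all $\Gamma_i=0$. Suppose that for each $i$:

- (a) the map $\xi\mapsto\nabla_{y_i}G_i^\xi(\bar y)$ is onto;
- (b) there are $\xi_n\to0$, uniformly and in $W^{1,1}(T_i)$, with $\nabla^2_{y_i}G_i^{\xi_n}(\bar y)\preceq-I$.

Then for every $\epsilon\in(0,1)$, there are gates with values in a compact subset of $(1-\epsilon,1)$ that make $\bar y$ stable.

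For affine strategies and $C^1$ densities, (a) and (b) hold whenever the form $B$ of Lemma A.2 is positive definite on affine fields.

*Proof.* By (a), fix functions $\zeta_k$ whose gradients form a basis. Consider the multiplier $1+M\xi_n+\sum_kb_k\zeta_k$, with the $b_k$ chosen to keep the bidder's gradient zero.

The bidder's gradient and the off-diagonal blocks of the Jacobian involve at most one derivative of the multiplier. Hence, for fixed $M$, we have $b_k\to0$, and the off-diagonal blocks converge to their original values. The Jacobian is therefore the original one, plus a block-diagonal matrix that is at least $MI$, plus $o(1)$. Take $M$ large, then $n$ large, and scale all multipliers by $1-\epsilon/2$.

For the last claim, (b) follows from Lemma A.2 after rescaling. For (a), suppose the derivative of $G^\xi$ along an affine field $\ell$ vanishes for every $\xi$. That derivative is
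$$\int_{\partial T}\xi Uf\langle\ell,\nu\rangle\,dS-\int_T\xi\big(U\operatorname{div}(f\ell)+f\langle\pi,\ell\rangle\big)\,dt.$$
Surface and volume measure are mutually singular, so $U\langle\ell,\nu\rangle=0$ on $\partial T$. Then $B(\ell)=0$, and so $\ell=0$. ∎

## B Omitted Proofs in Sections 4 and 5

### B.1 Proof of Theorem 4.2

Lemma 4.1 gives the upper bound, which is finite because $\ell=0$ is admissible.

For the lower bound, consider the affine family at the regular profile $\beta_i(t)=t+\mathbf 1$. By Lemma A.1, $v\le\mathrm{LOC}$. In Lemma A.3, the fields $m_{ik}$ are affine and tangent to the boundary, so they vanish. Thus $d_i=0$, each $\lambda_i$ is affine and admissible, and
$$W(t-\lambda)\le v\le\mathrm{LOC}\le W(t-\lambda).$$

The mechanisms defining $v$ do not depend on the architecture. They have $U_i>0$ on $T_i$, so $B$ is positive definite. Lemma A.5 makes their equilibria stable, preserves IR, and changes revenue arbitrarily little. ∎

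### B.2 Proof of Theorem 5.1

Let $\ell$ attain the minimum in Theorem 4.2. Lemma A.4 with $d=0$ gives $\mathrm{OPT}\le\mathrm{LOC}$. Suppose equality holds, so that $\mu_{i,\ell_i}$ vanishes on $O_i$.

If $J\ge2$, every facet meets an upper facet, so $O_i$ contains a relatively open part of every facet. The affine function $\langle\ell_i,\nu\rangle$ vanishes on that part, and hence on the whole facet. Thus $\ell_i=0$ and $\mu_{i,\ell_i}=f_i\,dt$. This measure does not vanish on $O_i$, a contradiction.

If $J=1$, then $\ell_i(\omega_i)=0$ and $f_i+(f_i\ell_i)'=0$ near $\omega_i$. Evaluating at $\omega_i$ gives $\ell_i'=-1$, so $\ell_i=\omega_i-t$. The interior density of $\mu_{i,\ell_i}$ is then $(\omega_i-t)f_i'$. It is nonnegative everywhere and zero on $O_i=(\omega_i/2,\omega_i]$, which is the stated condition.

Conversely, under this condition $\ell_i=\omega_i-t$ is admissible, and $\mu_{i,\ell_i}$ is supported in $[0,\omega_i/2]$. Allocate to the highest positive $2t_i-\omega_i$ and charge threshold prices. This auction is truthful and has $U_i=0$ on $[0,\omega_i/2]$. By (1), its revenue is $W(t-\ell)\ge\mathrm{LOC}$. ∎

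### B.3 Proof of Theorem 5.2

We first remove redundant parameters. Invertibility is an open condition on $y_i$. Within that open set, choose $\bar y_i$ where the derivative of $y_i\mapsto\beta_{y_i}|_{T_i}$ has maximal rank $r$. Some $r$ coordinate evaluations of $\beta_{y_i}$ define a submersion near $\bar y_i$. By maximality of the rank, $\beta_{y_i}|_{T_i}$ is locally constant along its fibers.

Restrict the parameter to an $r$-dimensional affine slice transverse to the fibers. The restricted family is analytic, $\bar y$ is regular for it, and if $\bar y$ is an LNE in the restricted family then it is an LNE in the full family.

Suppose $\mathrm{LOC}\le\mathrm{OPT}$. Lemmas A.3 and A.4 give
$$\mathrm{OPT}\le W(t-\lambda-d)\le v\le\mathrm{OPT}.$$
So $\mu_{i,\lambda_i}$ vanishes on $O_i$. Since $J\ge2$, this set contains an open part of the interior of $T_i$ and of every facet.

The field $\lambda_i$ is analytic, so the densities of $\mu_{i,\lambda_i}$ on the interior and on each facet are analytic. They therefore vanish identically. This contradicts the fact that $\mu_{i,\lambda_i}$ has total mass one. ∎

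## C Omitted Proofs in Section 6

### C.1 Proof of Theorem 6.1

**The auction.** Put $s=6/(NJ)$ and $T=[0,1]^J$. For small $\delta>0$, every bidder uses $\beta(t)=(1-s)t+s\delta\mathbf 1$. Then
$$U(z)=s\langle z-\delta\mathbf 1,\pi(z)\rangle\ge-sJ\delta\quad\text{on }T.$$

Let $b$ be a smooth $[0,1]$-valued function that equals one on $\partial T$ and vanishes at distance at least $\delta$ from it. Use scores $h_{ij}=z_{ij}+3b(z_i)$ and $l_j=0$, with temperature $\tau=\delta$. Apply the gate $1-b+bg$ to every bidder, where $g$ is a smooth $(0,1)$-valued function to be chosen.

As $\delta\to0$, we have $\pi_j(z)\to z_j^{N-1}$ in the interior, and $\pi_j\to g$ uniformly on $\partial T$. Revenue tends to
$$(1-s)\frac{JN}{N+1}=\frac{JN-6}{N+1}.$$
By the divergence theorem and dominated convergence, $D(\ell)$ converges for each affine $\ell$ to
$$D_g(\ell)=\int_{\partial T}s\,g\,\|t\|_1\langle\ell,\nu\rangle\,dS-\frac{sJ}{N+1}\operatorname{div}\ell-\sum_j\mathbb E[t_j^{N-1}\ell_j].$$

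**Solving the limiting conditions.** Put
$$\alpha_1=\frac{N+6}{N(N+1)},\qquad\alpha_0=\alpha_1-\frac1N>0,\qquad w_j=\min\Big\{\sum_{k\ne j}t_k,\ \sum_{k\ne j}(1-t_k)\Big\}.$$
Define $g^*$ almost everywhere on $\partial T$ by
$$s\,g^*\|t\|_1=\alpha_1\frac{1+w_j}{1+\mathbb Ew_j}\ \text{ on }\{t_j=1\},\qquad s\,g^*\|t\|_1=\alpha_0\frac{w_j}{\mathbb Ew_j}\ \text{ on }\{t_j=0\}.$$
Then $D_{g^*}$ vanishes on a basis of affine fields:

- For $\ell=\mathbf e_j$, it equals $\alpha_1-\alpha_0-1/N=0$.
- For $\ell=t_j\mathbf e_j$, it equals $\alpha_1-(sJ+1)/(N+1)=0$.
- For $\ell=(t_k-\frac12)\mathbf e_j$ with $k\ne j$, each term vanishes by reflecting all coordinates other than $j$.

We check that $0<g^*<1$ almost everywhere. By Cauchy–Schwarz and the inequality $J/18+1/2\ge\sqrt J/3$,
$$1+\mathbb Ew_j\ge\frac{J+1}2-\sqrt{\frac J{12}}>\frac{4J}9.$$
Thus $s(1+\mathbb Ew_j)>8/(3N)\ge\alpha_1$, using $N\ge2$. Also $s\,\mathbb Ew_j>\alpha_1-s\ge\alpha_0$, using $J\ge6$. Since $t_j+w_j\le\|t\|_1$, the claim follows.

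**Solving the exact conditions.** The set of functionals $D_g$, over smooth $(0,1)$-valued $g$, is convex. We claim that zero lies in its interior. Otherwise some affine $\ell\ne0$ has $D_g(\ell)\le0$ for all such $g$. By approximation, this also holds for $g=\mathbb 1\{\langle\ell,\nu\rangle>0\}$. But this $g$ has $D_g(\ell)>D_{g^*}(\ell)=0$, because $0<g^*<1$ and $\ell$ is not tangent to $\partial T$.

So zero is interior to the convex hull of finitely many $D_{g_1},\dots,D_{g_r}$. For small $\delta$, it remains in the convex hull of the corresponding exact functionals $D$. These depend affinely on $g$, so some convex combination of the $g_k$ gives $D=0$ exactly.

The $g_k$ are bounded below on $\partial T$, so $B$ is positive definite for small $\delta$. Lemmas A.5 and A.1 complete the construction.

**The bound on OPT.** Consider a BIC mechanism, normalized so that $U_i(0)=0$ and hence $0\le U_i\le J$. Let $R=\sum_i\mathbb EU_i$, and let $\Lambda$ be its expected welfare loss. Its revenue is $JN/(N+1)-R-\Lambda$.

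Put $X_i=\sum_j(t_{ij}-\frac12)\le J/2$. Hoeffding's inequality gives $\Pr[X_i>\sqrt{J\ln J}]\le J^{-2}$. Integrating by parts,
$$\sum_j\mathbb E[\pi_{ij}t_{ij}(1-t_{ij})]=2\,\mathbb E[U_iX_i]\le2\sqrt{J\ln J}\;\mathbb EU_i+1.$$
With $M_j=\max_it_{ij}$, we also have
$$\sum_i\rho_{ij}t_{ij}(1-t_{ij})\ge M_j(1-M_j)-\Big(M_j-\sum_i\rho_{ij}t_{ij}\Big).$$
Summing these inequalities and taking expectations,
$$2\sqrt{J\ln J}\,R+\Lambda+N\ge\frac{JN}{(N+1)(N+2)}.$$
Hence $R+\Lambda=\Omega(\sqrt{J/\log J})$ for fixed $N$. ∎

### C.2 Proof of Theorem 6.2

Assume $\epsilon<1$. We use the following consequence of roughness.

$(\ast)$ If $A$ is smooth and not identically zero on $T$, the functional $\eta\mapsto\int\eta'Af$ on $C_c^\infty(\operatorname{int}T)$ is unbounded in the supremum norm.

Indeed, otherwise $Af$ would have bounded variation, and so would $f$ on a closed interval where $A\ne0$.

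**A single profile.** Fix $\theta$. In any softmax auction $\pi>0$, so $U(z)=(z-\beta(z))\pi(z)$ is nonzero on a dense open set. By (2),
$$\partial_cG^\xi=\int\xi'\,U\ell_cf+O(\|\xi\|_\infty),\qquad\partial_c^2G^\xi=\int\xi''\,U\ell_c^2f+O(\|\xi\|_{C^1}).$$

By $(\ast)$, the first functional is unbounded for every $c\ne0$. The gradients of $G^\xi$ over $\|\xi\|_\infty<\epsilon/8$ therefore form a convex set contained in no half-space, which must be the whole space. In particular, some gate $1-\epsilon/4+\xi$ with such a $\xi$ makes the bidder's gradient zero. Apply these gates. The same argument gives condition (a) of Lemma A.5 for the gated auction.

For condition (b), consider the quadratic forms $c\mapsto\int\eta'U\ell_c^2f$ with $\|\eta\|_\infty\le1/n$. They form a convex set that is symmetric about zero. Suppose it misses $\{Q:Q\prec-2I\}$. Separation then gives a nonzero matrix $\sum_kc_kc_k^\top\succeq0$ whose pairing with the set is bounded. This contradicts $(\ast)$ for $A=U\sum_k\ell_{c_k}^2$.

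So some $\eta_n$ gives a form below $-2I$. The functions $\xi_n(z)=\int_0^z\eta_n$ tend to zero in $C^1$ and satisfy (b) for large $n$. Apply Lemma A.5 with $\epsilon/2$. The combined gates take values in a compact subset of $(1-\epsilon,1)$ and make $y(\theta)$ stable.

**The path.** Regard the gates constructed at $\theta_0$ as functions of bids. By (a), fix finitely many functions whose gradients form a basis at $\theta_0$, and hence at nearby $\theta$. Adding multiples of them keeps the gradients zero at $y(\theta)$, with coefficients that are smooth in $\theta$ and vanish at $\theta_0$. Stability and the range $(1-\epsilon,1)$ persist near $\theta_0$.

For fixed $\theta$, the vanishing of the gradients, positive definiteness and the range constraint are all convex conditions on the gates. A smooth partition of unity on $[0,1]$ therefore joins the local families into the required family $\rho^\theta$. ∎
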